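# A counting proof that reference calibration cannot be manipulated

Claude

*Autonomous unpublished manuscript*

**Abstract** Feinberg and Lambert (Int J Game Theory 44:153–163, 2015) introduced the reference calibration test for forecasts of binary outcomes. For any reference distribution, the test passes an informed forecaster outside a category I set of distributions, while every mixed strategy fails almost surely under uncountably many distributions outside that set. We give a short, self-contained proof of this theorem. For non-manipulability, a counting argument and the first Borel–Cantelli lemma replace the randomization by Nature, the calibration theorem and the section theorem of the original proof.

**Keywords** Testing forecasters · Calibration test · Manipulability

## 1 Introduction

Each evening a forecaster announces the probability of rain on the next day, and a tester would like to know whether she is informed of the process that generates the weather. He might compare her announcements with the observed frequencies. An informed forecaster passes such a calibration test (Dawid 1982). But so does a forecaster who knows nothing, provided she randomizes suitably (Foster and Vohra 1998).

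The difficulty is not particular to calibration. Following Sandroni (2003), Shmaya (2008) showed that a Borel test can be manipulated whenever it passes every informed forecaster and is prequential, meaning that it reads only the forecasts made along the realization. Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) obtained non-manipulable tests by asking for the whole distribution in advance. Alternatively, one can keep the test prequential and restrict the distributions on which the informed forecaster must pass. Sandroni and Shmaya (2013) do so with exchangeable processes, and the likelihood test of Stewart (2011) gives up only a category I set.

Feinberg and Lambert (2015) achieved the latter with calibration. Their test fixes a reference distribution, demands that the forecasts approach it infinitely often, and checks calibration in the periods when they do. Most of their proof concerns non-manipulability. Nature draws a distribution at random, and the forecaster is compared with the average of the draws. This comparison uses a coupling with auxiliary uniform variables and a calibration theorem on the enlarged space. A section theorem then leads back to the individual distributions. We know of no other proof in the literature.

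We show that Nature can simply fix a list of days. Suppose the reference distribution gives rain probability 30% every day. To pass, the forecaster must announce about 30% infinitely often, and about 70% of those days must be dry. Let it rain every day except on days $s_1<s_2<\cdots$, when the weather follows the reference distribution. Before day $s_k$ only finitely many weather histories are possible, and along each of them only $k^2$ days can be among the first $k^2$ that are checked. So Nature can choose $s_k$ to be a day that is very unlikely to be one of these. In the long run, at most about $k$ of the first $k^2$ checked days are then dry, and the forecaster fails. The same argument works for every reference distribution.

Several ingredients have precedents. Choosing outcomes that contradict a forecast goes back to Oakes (1985) and Dawid (1985); see also Schervish (1985) and Belot (2013). The rule by which we contradict the reference distribution is the one Feinberg and Lambert use to place their atoms. Waiting along given paths until a mixed strategy has little probability left is an idea of Olszewski and Sandroni (2009), who apply it to a non-prequential test. What we add is the count of checked periods, which makes such waiting effective here.

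We take the three parts of the theorem in their original order. The first two concern the informed forecaster. They rest on known arguments, which we give in full. The third is non-manipulability, which we deduce from a stronger statement about individual realizations. We then record the Bayesian extension, which the theorem does not need.

## 2 Definitions

Let $\Omega=\{0,1\}^{\mathbb N}$, and write $\omega^t$ for the history formed by the first $t$ outcomes of $\omega$. The space $\Delta(\Omega)$ of Borel distributions carries the weak\* topology, in which convergence means convergence of the probability of every history. A set is *category I* if it is a countable union of nowhere dense sets.

For $\lambda\in\Delta(\Omega)$, let $\lambda_t(\omega)$, also written $\lambda_t(\omega^{t-1})$, be the probability of $\omega_t=1$ given $\omega^{t-1}$. We often omit the argument. After histories of probability zero, $\lambda_t$ is set by any convention that is Borel in $\lambda$. No argument below depends on the choice.

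An informed forecaster announces the conditionals of the true distribution $\mu$. An uninformed forecaster draws $\lambda$ from a mixed strategy $\eta\in\Delta(\Delta(\Omega))$ and announces the conditionals of $\lambda$. By $(\eta,\mu)$-probability we mean the product measure on pairs $(\lambda,\omega)$.

The following data are arbitrary and fixed throughout:

- a reference distribution $\nu$, with its conditionals specified after every history;
- numbers $0=\beta_1<\dots<\beta_m<1$ with $m\ge2$, which define the intervals $\mathcal I_i=[\beta_i,\beta_{i+1})$ for $i<m$ and $\mathcal I_m=[\beta_m,1]$;
- a sequence of positive numbers $\epsilon_n\to0$.

Given $\lambda$ and $\omega$, put $t_0=0$ and
$$t_n=\inf\{t>t_{n-1} : |\lambda_t(\omega)-\nu_t(\omega)|<\epsilon_n\},$$
where $\inf\emptyset=\infty$. We call the finite $t_n$ with $n\ge1$ the *checked periods*. For a given $\lambda$, whether $t_n=t$ depends only on $\omega^{t-1}$.

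The *reference calibration test* passes $\lambda$ at $\omega$ if the following hold, and fails it otherwise.

1. $\lambda(\omega^t)>0$ for all $t$.
2. There are infinitely many checked periods.
3. For each $i$, if infinitely many checked periods have $\nu_t\in\mathcal I_i$, then the average of $\lambda_t-\omega_t$ over the first $n$ of them tends to zero as $n\to\infty$.

The test is prequential and Borel. Finally, let
$$\mathcal D_\nu=\Big\{\mu\in\Delta(\Omega) : \liminf_{t\to\infty}|\mu_t(\omega)-\nu_t(\omega)|=0\ \text{ for every }\omega\Big\}.$$

## 3 Results

The theorem of Feinberg and Lambert consists of the next three propositions. The first says that $\mathcal D_\nu$ is topologically large. As in their proof, we approximate a distribution by switching to $\nu$ at a late period.

**Proposition 1** *The complement of $\mathcal D_\nu$ in $\Delta(\Omega)$ is a category I set.*

*Proof* Let $G_n$ be the set of $\mu$ for which there is a $t\ge n$ such that every history $h$ of length $t-1$ satisfies
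$$\mu(h)>0\quad\text{and}\quad|\mu_t(h)-\nu_t(h)|<1/n .$$
This set is open, because $\mu_t(h)$ is continuous in $\mu$ where $\mu(h)>0$.

It is also dense. Given $\mu$ and $t\ge n$, draw the first $t-1$ outcomes from $\mu$ with probability $1-1/t$ and by fair coin tosses otherwise, and use the conditionals of $\nu$ afterwards. The resulting distribution lies in $G_n$ and tends to $\mu$ as $t\to\infty$.

Since $\bigcap_nG_n\subseteq\mathcal D_\nu$, the proposition follows. □

The second part is an instance of the calibration theorem of Dawid (1982). We prove it by Rajchman's classical method of passing to squares (see Chung 2001, Sect. 5.1).

**Proposition 2** *For every $\mu\in\mathcal D_\nu$, the informed forecaster passes the test with $\mu$-probability 1.*

*Proof* With $\lambda=\mu$, condition 1 holds almost surely, and condition 2 holds by the definition of $\mathcal D_\nu$. Condition 3 follows from a fact valid for every $\mu\in\Delta(\Omega)$:

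(∗) *Let a rule decide from $\omega^{t-1}$ whether to select period $t$. Then $\mu$-almost surely, if infinitely many periods are selected, the average of $\mu_t-\omega_t$ over the first $n$ of them tends to zero.*

Let $X_j$ be the value of $\mu_t-\omega_t$ in the $j$th selected period, or $0$ if there is none. For $j<l$, the variable $X_j\mathbf 1\{\text{the $l$th selected period is }t\}$ is a function of $\omega^{t-1}$, and $E[\mu_t-\omega_t\mid\omega^{t-1}]=0$. Summing over $t$ gives $E[X_jX_l]=0$. Hence $Y_n=X_1+\dots+X_n$ satisfies $E[Y_n^2]\le n$, and
$$E\sum_k (Y_{k^2}/k^2)^2\le\sum_k k^{-2}<\infty .$$
So $Y_{k^2}/k^2\to0$ almost surely. Since $|Y_n-Y_{k^2}|\le2k$ for $k^2\le n<(k+1)^2$, also $Y_n/n\to0$. □

We come to non-manipulability. Its proof uses nothing from the two proofs above.

**Proposition 3** *For every mixed strategy $\eta$ there is a continuum of distributions $\mu\in\mathcal D_\nu$ under which the forecaster fails the test with $(\eta,\mu)$-probability 1.*

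*Proof* Define the *default outcome* $a_t(\omega)$ to be $0$ if $\nu_t(\omega)\in\mathcal I_m$ and $1$ otherwise. It depends only on $\omega^{t-1}$, and
$$|a_t-\nu_t|\ge c:=\min\{\beta_m,1-\beta_m\}>0. \tag{1}$$
Call period $t$ a *surprise* if $\omega_t\ne a_t(\omega)$. We show that a forecaster needs many surprises in her checked periods, and that Nature can deny them to her.

**Lemma 1** *If $\lambda$ passes at $\omega$, then the first $n$ checked periods include at least $cn-o(n)$ surprises.*

*Proof (Lemma 1)* We have $|a_t-\lambda_t|-|a_t-\omega_t|=\pm(\lambda_t-\omega_t)$, with a sign that depends only on the interval containing $\nu_t$. Sum this over the first $n$ checked periods. An interval that occurs in infinitely many checked periods contributes $o(n)$ by condition 3, and any other contributes $O(1)$. By (1), the number of surprises is therefore
$$\sum_{j\le n}|a_{t_j}-\omega_{t_j}|=\sum_{j\le n}|a_{t_j}-\lambda_{t_j}|+o(n)\ \ge\ \sum_{j\le n}(c-\epsilon_j)+o(n)=cn-o(n).\qquad\square$$

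**Lemma 2** *There is an infinite set $S$ of periods, depending on $\eta$, such that $\eta$-almost every $\lambda$ fails at every $\omega$ that has only finitely many surprises outside $S$.*

*Proof (Lemma 2)* We choose $S=\{s_1<s_2<\cdots\}$ recursively, starting from $s_0=0$. Only $2^{s_{k-1}}$ realizations have no surprise after period $s_{k-1}$, since each is determined by its first $s_{k-1}$ outcomes. Let $F_k(\lambda)$ be the set of periods that are among the first $k^2$ checked periods of $\lambda$ along at least one of these realizations. It has at most $k^22^{s_{k-1}}$ elements, so $\sum_s\eta\{\lambda: s\in F_k(\lambda)\}<\infty$. We can thus choose $s_k>s_{k-1}$ with
$$\eta\{\lambda : s_k\in F_k(\lambda)\}\le2^{-k}.$$
By the Borel–Cantelli lemma, $\eta$-almost every $\lambda$ has $s_k\notin F_k(\lambda)$ for all large $k$.

Fix such a $\lambda$, and an $\omega$ with finitely many surprises outside $S$. For large $k$, there is no surprise strictly between $s_{k-1}$ and $s_k$. So $\omega$ agrees before period $s_k$ with one of the realizations that define $F_k(\lambda)$. Whether $s_k$ is among the first $k^2$ checked periods depends only on the outcomes before $s_k$. Hence, for all large $k$,
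$$s_k\text{ is not among the first $k^2$ checked periods along }\omega.$$
For large $k$, the first $k^2$ checked periods therefore include none of $s_k,s_{k+1},\dots$, and so include at most $k+O(1)$ surprises. By Lemma 1, passing would require $ck^2-o(k^2)$ of them. □

It remains to exhibit distributions in $\mathcal D_\nu$ that produce such realizations. For each infinite $A\subseteq S$, define $\mu^A$ by the conditionals
$$\mu^A_t=\theta_t\nu_t+(1-\theta_t)a_t, \tag{2}$$
where $\theta_t=1-3^{-t}$ for $t\in A$ and $\theta_t=3^{-t}$ for $t\notin A$. Since $a_t\ne\nu_t$, these conditionals lie in $(0,1)$. So every history has positive probability, and the continuum of choices of $A$ gives distinct distributions.

For $t\in A$ we have $|\mu^A_t-\nu_t|\le3^{-t}$ at every $\omega$, so $\mu^A\in\mathcal D_\nu$. For $t\notin A$ a surprise has probability at most $3^{-t}$. By the Borel–Cantelli lemma, $\mu^A$-almost every $\omega$ has finitely many surprises outside $S$, and Lemma 2 applies. □

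This completes the proof of the theorem.

Feinberg and Lambert also state a Bayesian extension, which follows from (∗) by their averaging argument. For a prior $P\in\Delta(\Delta(\Omega))$, let $\bar\mu=\int\mu\,dP(\mu)$. We take $\bar\mu_t$ to be the conditional of $\bar\mu$, that is, the posterior mean of $\mu_t$. Their formula is written as a prior mean, and Sect. 4 explains the change.

**Corollary 1** *Suppose that*

- *(a) $P(\mathcal D_\nu)=1$;*
- *(b) for some $\epsilon>0$, every $\omega$ has $|\bar\mu_t-\nu_t|>\epsilon$ for all large $t$;*
- *(c) the sign of $\bar\mu_t-\nu_t$ depends only on the interval containing $\nu_t$.*

*Then for every $\eta$ and $P$-almost every $\mu$, the informed forecaster passes with $\mu$-probability 1 and $\eta$ fails with $(\eta,\mu)$-probability 1.*

*Proof* The first claim follows from (a) and Proposition 2. For the second, fix $\lambda$. If it passes, some interval occurs in infinitely many checked periods. Over these periods $\lambda_t-\omega_t$ and $\lambda_t-\nu_t$ average to zero, and by (∗) so does $\bar\mu_t-\omega_t$, outside a $\bar\mu$-null set. Then $\bar\mu_t-\nu_t$ averages to zero, contrary to (b) and (c). So every $\lambda$ passes with $\bar\mu$-probability 0. Integrate over $\eta$ and apply Fubini's theorem. □

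## 4 Concluding remarks

Lemma 2 gives more than Proposition 3 asks for. Once a single null set of forecasts is removed, failure is certain on every realization that eventually takes the default outcome outside $S$. It makes no difference how the outcomes on $S$ are generated. They could even be chosen by an accomplice of the forecaster.

The counting argument also bypasses a gap in the original proof of Proposition 3. There Nature draws one number per period and uses it, or its reflection, as the conditional probability after every history. The third property claimed for this construction is that the result almost surely lies in $\mathcal D_\nu$. But let $\mathcal I_1=[0,1/2)$, and let $\nu$ predict $0.1$ after a $0$ and $0.4$ after a $1$. Whatever number is drawn for period $t$, one value of $\omega_{t-1}$ puts it at distance at least $0.15$ from $\nu_t$. With the conditionals as defined there, the drawn distribution is then never in $\mathcal D_\nu$.

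The original approach can be repaired by drawing the weights in (2) instead. Let the $\theta_t$ be independent and uniform on $(0,1)$, and call the resulting atomless prior $\xi$. Almost surely $\limsup_t\theta_t=1$, so $\xi(\mathcal D_\nu)=1$. The probability of a history is a product of affine functions of distinct $\theta_t$, so $\bar\mu_t=(\nu_t+a_t)/2$. Thus $\xi$ satisfies (a)–(c). Unlike our set $S$, this prior does not depend on $\eta$. On the other hand, this route relies on (∗) and Fubini's theorem, and it does not give Lemma 2.

The same prior shows why Corollary 1 is stated with posterior means. Put weight $1/2$ on $\xi$ and weight $1/2$ on the single distribution $\nu$. The prior mean of $\mu_t-\nu_t$ is $(a_t-\nu_t)/4$, so (a)–(c) would hold if read with prior means. Yet a forecaster who always announces $\nu$ passes with probability at least $1/2$.
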